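# Metric Regularity of Optimality Systems with Convex Control Constraints and of Their Euler Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimal control problem with autonomous $C^2$ data, fixed initial state, free terminal state and an arbitrary closed convex control set. We prove that its optimality system is metrically regular in $L^\infty$ at an extremal if and only if a pointwise regularity condition and a convexified Jacobi condition hold. This is also equivalent to mesh-uniform metric regularity of the Euler discretizations at discrete extremals approaching the given one. Strong regularity requires the same Jacobi condition, so the gap between the two properties is finite-dimensional. The gap is absent for $C^2$-cone reducible control sets. It occurs at a nonoptimal extremal of a problem with a semialgebraic control set in $\mathbb R^3$. For data with locally Lipschitz second derivatives, metric regularity alone gives local existence and mesh-independent quadratic convergence of discretized Newton sequences. Neither coercivity, nor uniqueness of solutions, nor continuity of the control is assumed.

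**Key Words.** metric regularity, strong regularity, optimal control, Jacobi condition, Euler discretization, Newton's method, mesh independence.

**AMS Subject Classification.** 49J53, 49K40, 49M15, 49M25, 90C31.

## 1 Introduction

A square matrix which is onto is also one-to-one. For set-valued mappings, the stable forms of surjectivity and bijectivity are *metric regularity* and *strong metric regularity*. Dontchev and Rockafellar [9] showed that the two coincide for finite-dimensional variational inequalities over polyhedra. Ma and Sun [14] extended this to $C^2$-cone reducible sets, and showed that it fails for a certain convex set in $\mathbb R^3$.

We study these properties for the problem

$$
\text{minimize }\int_0^1\varphi(\zeta,u)\,dt\quad\text{subject to}\quad \dot\zeta=g(\zeta,u),\quad \zeta(0)=0,\quad u(t)\in U .\tag{1}
$$

Here $U\subset\mathbb R^m$ is closed and convex, and $\varphi:\mathbb R^{n+m}\to\mathbb R$ and $g:\mathbb R^{n+m}\to\mathbb R^n$ are twice continuously differentiable. Write $z=(\zeta,\psi)$, $H(z,u)=\varphi(\zeta,u)+\psi^\top g(\zeta,u)$ and $S=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. The optimality system is

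$$
\dot z=S\nabla_zH(z,u),\qquad \zeta(0)=0,\quad\psi(1)=0,\qquad 0\in\nabla_uH(z,u)+N_U(u).\tag{2}
$$

We regard it as a generalized equation $f(x)+F(x)\ni0$ for $x=(z,u)\in W^{1,\infty}\times L^\infty$, with residuals in $L^\infty$. Its solutions are called *extremals*.

Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [1] developed a theory of Newton's method under metric regularity and applied it to (2). They closed by asking for a condition that gives metric regularity of (2) without forcing strong regularity, or for a proof that standard problems admit no such condition. We give a necessary and sufficient condition and determine when it forces strong regularity.

Fix an extremal $\bar x=(\bar z,\bar u)$, and let $E$ be the essential range of $t\mapsto\bar x(t)$. This set is compact. For $\xi=(z,u)\in\mathbb R^{2n+m}$ put

$$
Q=\nabla^2_{zz}H(\xi),\qquad B=D_z\nabla_uH(\xi),\qquad R=\nabla^2_{uu}H(\xi),\qquad s(\xi)=u-\nabla_uH(\xi).\tag{3}
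$$

Let $\Pi$ be the projection on $U$, and let $\Sigma$ be the set of points where $\Pi$ is differentiable. Denote by $\partial_B\Pi(s)$ the set of limits of $\Pi'(s_k)$ with $\Sigma\ni s_k\to s$. Define

$$
\mathcal K_\rho(\xi)=\operatorname{conv}\big\{P(RP+I-P)^{-1}\ \big|\ P\in\partial_B\Pi(s),\ |s-s(\xi)|\le\rho\big\},\qquad \mathcal K=\mathcal K_0 .\tag{4}
$$

Our two conditions play the roles of those of Legendre and Jacobi. The first guarantees that the inverses in (4) exist for $\xi$ near $E$ and small $\rho$.

**(L)** *For every $\xi=(z,u)\in E$, the mapping $\Phi_\xi=\nabla_uH(z,\cdot)+N_U$ is metrically regular at $u$ for $0$.*

**(J)** *For every measurable $K$ with $K(t)\in\mathcal K(\bar x(t))$ a.e., the linear boundary value problem*

$$
\dot z=S(Q-B^\top KB)z,\qquad \zeta(0)=0,\quad \psi(1)=0,\tag{5}
$$

*with $Q$ and $B$ evaluated at $\bar x(t)$, has only the zero solution.*

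Section 2 contains a mean value theorem for the possibly multivalued inverse of the pointwise mapping. In Section 3 we use it to solve the continuous and the discretized systems by a single argument.

The main result is Theorem 4.2 in Section 4. It states that (L) and (J) together are equivalent to metric regularity of (2), and also to mesh-uniform metric regularity of its Euler approximations. Theorem 4.3 shows that a metrically regular system is strongly regular exactly when every $\Phi_\xi$, $\xi\in E$, is strongly regular. Otherwise, arbitrarily small perturbations produce a continuum of uniformly separated extremals. Thus the finite branching found in [14] has no counterpart for (2).

As an illustration, Example 4.6 gives a family of problems, depending on $\alpha\in\mathbb R$, whose optimality system is metrically regular at a given extremal precisely when $|\alpha|<\pi^2/2$, and is never strongly regular there. That extremal is not a minimizer. Corollary 4.4 excludes such examples for cone reducible sets, for Hamiltonians convex in the control, and at minimizers with semialgebraic control sets. Section 5 treats the discretized Newton method.

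Earlier work mostly concerns strong regularity. It follows from coercivity [6], and Dontchev and Malanowski [8] characterized Lipschitz stability of minimizers by conditions of that kind. Mesh independence of Newton's method was obtained under coercivity in [7]. Cibulka, Dontchev, Krastanov and Veliov [3] compared pointwise and function-space regularity for differential generalized equations. Discretization under metric regularity or strong subregularity was studied in [1], [4] and [11]. The estimates in [1, Theorem 5.3] and [4, Theorem 7.5] apply to discrete iterates or solutions that are assumed to exist nearby. Here existence and discrete stability are derived from metric regularity of the continuous system.

The proofs borrow Robinson's normal map [17], path lifting as used for Lipschitz quotient mappings [2], the separation step in Clarke's inverse function theorem [5], and the classical chattering argument.

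We end this section with terminology. Euclidean and matrix norms are denoted by $|\cdot|$, and $L^p$ norms by $\|\cdot\|_p$. The letter $C$ denotes constants independent of the mesh.

**Definition 1.1** (metric regularity). *A mapping $G:X\rightrightarrows Y$ is metrically regular at $\hat x$ for $\hat y\in G(\hat x)$ if, for some $\kappa$,*
$$d(x,G^{-1}(y))\le\kappa\, d(y,G(x))\quad\text{for all }(x,y)\text{ near }(\hat x,\hat y).$$
*It is strongly regular there if, in addition, $G^{-1}$ has a single-valued localization around $(\hat y,\hat x)$.*

**Definition 1.2** (regularity with given constants). *Let $\kappa\ge1$ and $a>0$. We call $G$ $(\kappa,a)$-regular at $\hat x$ if, whenever $y\in G(x)$ and $\|x-\hat x\|,\|y\|,\|\eta\|\le a$, there is $x'$ with $y+\eta\in G(x')$ and $\|x'-x\|\le\kappa\|\eta\|$.*

Definition 1.2 does not require $0\in G(\hat x)$. When that inclusion holds, the definition expresses the Aubin property of $G^{-1}$. It is then equivalent to metric regularity at $\hat x$ for $0$, and the constants of either property determine constants for the other [10, Section 3E]. For $f+F$ with $f$ of class $C^1$ and $F$ of closed graph, metric and strong regularity are unaffected by linearizing $f$; see [10], [16].

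## 2 A mean value theorem under metric regularity

We need the Lyusternik–Graves theorem with explicit neighborhoods; compare [1, Theorem 2.1].

**Lemma 2.1.** *Let $G$ act between Banach spaces, have closed graph and be $(\kappa,a)$-regular at $\hat x$. Let $h$ have Lipschitz constant $1/(2\kappa)$ on the ball of radius $a$ about $\hat x$, with $h(\hat x)=0$. Then $G+h$ is $(2\kappa,a/(6\kappa))$-regular at $\hat x$.*

**Proof.** Let $y_0\in G(x_0)$, and let $\|x_0-\hat x\|$, $\|y_0+h(x_0)\|$ and $\|\eta_0\|$ be at most $a/(6\kappa)$. Choose successively
$$y_{k+1}=y_k+\eta_k\in G(x_{k+1}),\qquad \|x_{k+1}-x_k\|\le\kappa\|\eta_k\|,\qquad \eta_{k+1}=h(x_k)-h(x_{k+1}).$$
Then $\|\eta_k\|\le2^{-k}\|\eta_0\|$, so the iterates stay in the required balls. Since $y_k+h(x_k)+\eta_k$ is constant, the limit of $x_k$ is the desired point. $\square$

For a symmetric matrix $R$, the *normal map* is
$$T_R(s)=R\Pi(s)+s-\Pi(s).$$
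The function $s\mapsto(\Pi(s),T_R(s))$ is a bijection of $\mathbb R^m$ onto $\operatorname{gph}(R+N_U)$, and $s=T_R(s)+(I-R)\Pi(s)$. If $\xi=(z,u)\in E$, then $\Pi(s(\xi))=u$. Hence $\Phi_\xi$ is metrically, or strongly, regular at $u$ for $0$ exactly when $T_{R(\xi)}$ has the same property at $s(\xi)$.

Suppose that (L) holds. We have $T_R-T_{R_0}=(R-R_0)\Pi$. Thus Lemma 2.1 and the compactness of $E$ give $\lambda\ge1$ and $r>0$ such that, with $R=R(\xi)$,

$$
d(\xi,E),\ |s-s(\xi)|,\ |e|\le r\quad\Longrightarrow\quad\exists s':\quad T_R(s')=T_R(s)+e,\quad |s'-s|\le\lambda|e| .\tag{6}
$$

If such a point $s$ lies in $\Sigma$ and $P=\Pi'(s)$, then $T_R'(s)=RP+I-P$ has an inverse of norm at most $\lambda$. Therefore, for $d(\xi,E)\le r$ and $\rho<r$, the sets $\mathcal K_\rho(\xi)$ are well defined, nonempty, convex, compact and bounded by $\lambda$. Their graph in $(\rho,\xi)$ is closed.

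Since $\Pi$ is a gradient, $P$ is symmetric. So is $(RP+I-P)^\top P=PRP+P-P^2$. It follows that the elements of $\mathcal K_\rho(\xi)$ are symmetric.

**Theorem 2.2** (mean value theorem for the inverse). *Assume (L). Let $d(\xi,E)\le r$, $R=R(\xi)$ and $|s-s(\xi)|+\lambda|e|\le\rho<r$. Then there are $s'$ and $K\in\mathcal K_\rho(\xi)$ such that*

$$
T_R(s')=T_R(s)+e,\qquad |s'-s|\le\lambda|e|,\qquad \Pi(s')-\Pi(s)=Ke.\tag{7}
$$

*For fixed $\rho$, the pair $(s',K)$ can be chosen as a Borel function of $(\xi,s,e)$.*

**Proof.** By Rademacher's theorem and the Lipschitz continuity of $T_R$, the set $T_R(\mathbb R^m\setminus\Sigma)$ is null. By Fubini's theorem there are $w_k\to T_R(s)$ such that $w_k+\theta e$ avoids this set for a.e. $\theta\in[0,1]$. By (6) there are $s_k\to s$ with $T_R(s_k)=w_k$.

Fix a large $k$. Starting from $s_k$, apply (6) $j$ times with increment $e/j$, interpolate linearly, and let $j\to\infty$. The Arzelà–Ascoli theorem gives a curve $\gamma_k$ with Lipschitz constant $\lambda|e|$ such that
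$$\gamma_k(0)=s_k,\qquad T_R(\gamma_k(\theta))=w_k+\theta e\quad(0\le\theta\le1).$$
For a.e. $\theta$ we have $\gamma_k(\theta)\in\Sigma$. At almost all of these points, $(RP+I-P)\dot\gamma_k=e$ with $P=\Pi'(\gamma_k(\theta))$. Consequently
$$\Pi(\gamma_k(1))-\Pi(s_k)=K_ke,\qquad K_k=\int_0^1P(RP+I-P)^{-1}d\theta\in\mathcal K_{\rho+|s_k-s|}(\xi).$$
Any cluster point of $(\gamma_k(1),K_k)$ satisfies (7), with $K\in\mathcal K_\rho(\xi)$.

The set of pairs $(s',K)$ with these properties is compact and has closed graph as a function of $(\xi,s,e)$. It therefore has a Borel selection. $\square$

## 3 The optimality system and its Euler approximations

Let $N\in\{1,2,\dots,\infty\}$. For finite $N$, put $t_i=i/N$ and call a function an *$N$-step function* if it is constant on each cell $[t_i,t_{i+1})$. For $N=\infty$ the term means any measurable function. Let $L^p_N$ be the space of $N$-step functions in $L^p$.

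For $p\in L^1$, let $Vp$ be the function $z=(\zeta,\psi)$ with $\dot z=p$, $\zeta(0)=0$ and $\psi(1)=0$. Define
$$Z_N=V(L^\infty_N),\qquad X_N=Z_N\times L_N^\infty,\qquad Y_N=L^\infty_N\times L^\infty_N,$$
with norms $\|(z,u)\|=\|\dot z\|_\infty+\|u\|_\infty$ and $\|(p,q)\|=\|p\|_\infty+\|q\|_\infty$. We also use the Hilbert space $W_N=V(L^2_N)$ with norm $\|\dot z\|_2$.

Set $\sigma_Nz=(\zeta(t_i),\psi(t_{i+1}))$ on $[t_i,t_{i+1})$, set $\sigma_\infty z=z$, and write $\sigma_N(z,u)=(\sigma_Nz,u)$. The subscript is omitted when it is clear. We have $\|\sigma_Nz\|_\infty\le2\|z\|_\infty$ and

$$
\|\sigma_Nz\|_\infty\le\|\dot z\|_1,\qquad \|\sigma_Nz-z\|_\infty\le\min\{N^{-1/2}\|\dot z\|_2,\ N^{-1}\|\dot z\|_\infty\}.\tag{8}
$$

Define mappings from $X_N$ to $Y_N$ by

$$
\begin{aligned}
f_N(x)&=\big(\dot z-S\nabla_zH(\sigma_Nx),\ \nabla_uH(\sigma_Nx)\big),\\
F_N(x)&=\{(0,\nu)\in Y_N\mid \nu(t)\in N_U(u(t))\text{ a.e.}\}.
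\end{aligned}\tag{9}
$$

The graph of $F_N$ is closed. For $N=\infty$ we drop the subscript and recover (2). For finite $N$, the inclusion $f_N(x)+F_N(x)\ni0$ is the optimality system of the Euler discretization of (1). Its solutions are called *$N$-extremals*.

Let $\xi\in L_N^\infty$ take values in $\mathbb R^{2n+m}$, and evaluate $Q,B,R$ at $\xi(t)$. We say that $(N,\xi)$ has *property $O(\kappa,\delta)$* if the following holds. For every $s\in L_N^\infty$ with $\|s-s(\xi)\|_\infty\le\delta$ and every $(p,q)\in Y_N$ of norm at most $\delta$, there are $z\in Z_N$ and $s'\in L_N^\infty$ such that

$$
\begin{aligned}
\dot z-S\big(Q\sigma z+B^\top(\Pi(s')-\Pi(s))\big)&=p,\\
B\sigma z+T_R(s')-T_R(s)&=q,
\end{aligned}\tag{10}
$$

and $\|\dot z\|_\infty+\|s'-s\|_\infty\le\kappa\|(p,q)\|$.

All functions $\xi$ below take values in a fixed bounded set. Let $b\ge1$ bound $|Q|$, $|B|$ and $|R|$ on that set.

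**Lemma 3.1.** *Let $\hat x\in X_N$, $\xi=\sigma_N\hat x$ and $G=f_N(\hat x)+Df_N(\hat x)(\cdot-\hat x)+F_N$.*

*(i) If $(N,\xi)$ has property $O(\kappa,\delta)$, then $G$ and $f_N+F_N$ are $(\kappa',a)$-regular at $\hat x$.*

*(ii) If $\hat x$ is an $N$-extremal and $f_N+F_N$ is $(\kappa,a)$-regular at $\hat x$, then $(N,\xi)$ has property $O(\kappa',\delta)$.*

*In each case the new constants depend only on the given constants, on $H$ and on the bounded set.*

**Proof.** Consider the difference between $f_N$ and its linearization on a ball about $\hat x$. By (8), its Lipschitz constant tends to zero with the radius, uniformly in $N$ and $\hat x$. By Lemma 2.1, it suffices to treat $G$.

Consider a point $((z,u),(y_1,y_2))$ of $\operatorname{gph}G$, with normal component $\nu$, and put $s=u+\nu$. Then $u=\Pi(s)$ and

$$
s-s(\xi)=y_2-B\sigma(z-\hat z)+(I-R)(u-\hat u).\tag{11}
$$

The pairs $(z,s)$ parametrize $\operatorname{gph}G$. The left side of (10) is the change in $(y_1,y_2)$ caused by adding an increment to $z$ and replacing $s$ by $s'$.

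By (11), points of the graph near $(\hat x,0)$ have $s$ near $s(\xi)$. Since $\Pi$ is nonexpansive, (i) follows.

In case (ii) we have $\Pi(s(\xi))=\hat u$. Hence, for $s$ near $s(\xi)$, the pair $(\hat z,s)$ represents a point of the graph near $(\hat x,0)$. Regularity of $G$ solves (10) and bounds the increments of $z$ and $u$. Then (11) bounds $s'-s$. $\square$

We measure the deviation of a function $\xi$ from $\bar x$ by
$$\Delta(\xi)=\|\xi-\bar x\|_1+\operatorname*{ess\,sup}_t d(\xi(t),E).$$
Step functions can have small deviation even when they cannot approximate $\bar u$ uniformly. Given $N$, $\xi$ and a matrix function $K$, put
$$\Lambda_Kz=\dot z-S(Q-B^\top KB)\sigma_Nz .$$

**Lemma 3.2** (uniform Jacobi estimate). *Assume (L) and (J). There are $c>0$, $\rho\in(0,r)$ and $N_*<\infty$ with the following property. If $N_*\le N\le\infty$, $\xi\in L^\infty_N$, $\Delta(\xi)\le\rho$, and $K$ is an $N$-step selection of $\mathcal K_\rho(\xi(t))$, then $\Lambda_K:W_N\to L^2_N$ is invertible and $\|\Lambda_K^{-1}\|\le1/c$.*

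**Proof.** The operator $\Lambda_K$ is a compact perturbation of an isometric isomorphism. It is therefore enough to prove $\|\Lambda_Kz\|_2\ge c\|\dot z\|_2$.

Suppose that no constants work. Then there are $N_j\to\infty$, $\rho_j\to0$ and corresponding $\xi_j,K_j,z_j$ with $\|\dot z_j\|_2=1$ and $\|\Lambda_{K_j}z_j\|_2\to0$. Along a subsequence:

- $\xi_j\to\bar x$ a.e.;
- $K_j\to K$ weakly* in $L^\infty$;
- $\dot z_j\to\dot z$ weakly in $L^2$;
- $\sigma_{N_j}z_j\to z$ uniformly, by (8).

For a.e. $t$, the distance from $K_j(t)$ to the convex set $\mathcal K(\bar x(t))$ tends to zero. Mazur's lemma gives $K(t)\in\mathcal K(\bar x(t))$ a.e. Passing to the weak limit shows that $z$ solves (5), so $z=0$. But then
$$1=\|\dot z_j\|_2\le\|\Lambda_{K_j}z_j\|_2+C\|\sigma_{N_j}z_j\|_\infty\to0,$$
a contradiction. $\square$

**Theorem 3.3** (uniform solvability). *Assume (L) and (J), and take $\rho,N_*$ from Lemma 3.2. There are $\kappa,\delta>0$ such that $(N,\xi)$ has property $O(\kappa,\delta)$ whenever $N_*\le N\le\infty$, $\xi\in L_N^\infty$ and $\Delta(\xi)\le\rho$.*

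**Proof.** Let $s$ and $\eta=(p,q)$ be as in the definition of $O(\kappa,\delta)$, with $\delta$ small. We keep the second equation in (10) exact and reduce the $L^2$ residual of the first.

Let $\mathcal M$ be the set of pairs $(z,s')\in W_N\times L^\infty_N$ that satisfy the second equation and $\|s'-s(\xi)\|_\infty\le\rho$. It is complete in the metric $\|\dot z_1-\dot z_2\|_2+\|s_1'-s_2'\|_\infty$. Let $\Psi(z,s')\in L^2_N$ be the residual of the first equation. It depends continuously on $(z,s')$.

Theorem 2.2 with $e=q(t)$ gives a point $(0,s_0)\in\mathcal M$ with
$$\|s_0-s\|_\infty\le\lambda\|\eta\|,\qquad\|\Psi(0,s_0)\|_2\le b\lambda\|\eta\|.$$
Put $\varepsilon=c/(2+2\lambda b)$. Ekeland's principle gives $(z,s')\in\mathcal M$, within distance $b\lambda\|\eta\|/\varepsilon$ of $(0,s_0)$, which minimizes
$$\|\Psi(\cdot)\|_2+\varepsilon\, d(\cdot,(z,s'))$$
on $\mathcal M$. If $\delta$ is small enough, independently of $N$ and $\xi$, then $\|s'-s(\xi)\|_\infty\le\rho/2$.

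Suppose that $\Psi(z,s')\ne0$, and let $\mu=\Psi(z,s')/\|\Psi(z,s')\|_2$. As $K$ ranges over the $N$-step selections of $\mathcal K_\rho(\xi(t))$, the vectors $\Lambda_K^*\mu$ form a convex subset of $W_N$. By Lemma 3.2, its distance from the origin is at least $c$. Projecting the origin on its closure gives a unit vector $w\in W_N$ with

$$
\langle\mu,\Lambda_Kw\rangle\le-c\quad\text{for every such }K.\tag{12}
$$

For small $\tau>0$, apply Theorem 2.2 at $s'(t)$ with $e=-\tau B\sigma w(t)$. By (8), $|e|\le\tau b$. We obtain $N$-step functions $s_\tau$ and $K_\tau$. The point $(z+\tau w,s_\tau)$ belongs to $\mathcal M$ and lies within distance $\tau(1+\lambda b)$ of $(z,s')$. By (7),
$$\Psi(z+\tau w,s_\tau)=\Psi(z,s')+\tau\Lambda_{K_\tau}w .$$
By (12), the norm of this residual is at most $\|\Psi(z,s')\|_2-c\tau+O(\tau^2)$. Since $\varepsilon(1+\lambda b)=c/2$, this contradicts the minimality of $(z,s')$.

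Thus (10) holds, and $\|\dot z\|_2+\|s'-s\|_\infty\le C\|\eta\|$. The first equation in (10) and (8) now give $\|\dot z\|_\infty\le C\|\eta\|$. $\square$

## 4 A characterization of metric regularity

We begin with the converse of Theorem 3.3. The difficulty is that a perturbation supported on a short time interval might be compensated by a change of the control everywhere. To rule this out, we test regularity at points where the projection is differentiable.

**Lemma 4.1.** *Let $N_j\to\infty$, with $N_j=\infty$ allowed. Let $\xi_j\in L^\infty_{N_j}$ be uniformly bounded and converge to $\bar x$ in $L^1$. If every $(N_j,\xi_j)$ has property $O(\kappa,\delta)$, then (L) and (J) hold.*

**Proof.** Call an $N_j$-step function $s$ *admissible* if it takes finitely many values, all in $\Sigma$, and $\|s-s(\xi_j)\|_\infty\le\delta$. Such functions exist because $\Sigma$ is dense.

*Step 1: an estimate at admissible points.* Let $s$ be admissible, and evaluate $Q,B,R$ at $\xi_j(t)$. Put $P=\Pi'(s)$ and $A=RP+I-P$. Since $s$ has finitely many values, the left side of (10) is Fréchet differentiable in $(z,s')$ at $(0,s)$. Its derivative is
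$$L(z,v)=\big(\dot z-S(Q\sigma z+B^\top Pv),\ B\sigma z+Av\big).$$
Apply $O(\kappa,\delta)$ to small multiples of $\eta\in Y_{N_j}$. This gives $(z,v)$ of norm at most $\kappa\|\eta\|$ with $\|L(z,v)-\eta\|\le\|\eta\|/2$. By iteration, every $\eta$ has a preimage of norm at most $2\kappa\|\eta\|$.

To prove injectivity, write $(p,q)=L(z,v)$ and consider the bilinear form
$$\beta\big((z,v),(z',v')\big)=\int_0^1\big(Sp\cdot\sigma z'+q\cdot Pv'\big)\,dt.$$
As $S^2=-I$, its integrand is
$$S\dot z\cdot\sigma z'+Q\sigma z\cdot\sigma z'+Pv\cdot B\sigma z'+B\sigma z\cdot Pv'+v\cdot A^\top Pv'.$$
Integration or summation by parts shows that the integral of the first term is symmetric. The matrices $Q$ and $A^\top P$ are symmetric, so $\beta$ is symmetric.

If $L(z',v')=0$, then $\beta(\cdot,(z',v'))=0$. Surjectivity of $L$ gives $\sigma z'=0$ and $Pv'=0$. Then $\dot z'=0$ and $v'=Av'=0$. Hence $L$ is invertible, with $\|L^{-1}\|\le2\kappa$.

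Next let $\Omega$ be a cell, or any set of positive measure if $N_j=\infty$. Take $v=v_0\mathbf 1_\Omega$ and $z=V(SB^\top Pv)$. Then $\|\sigma z\|_\infty\le b|\Omega||v_0|$, and therefore
$$|v_0|\le2\kappa\Big(\operatorname*{ess\,sup}_\Omega|Av_0|+2b^2|\Omega||v_0|\Big).$$
It follows that $|A^{-1}|\le4\kappa$ a.e., for all large $j$.

Put $K=PA^{-1}$. We have $L(z,-A^{-1}B\sigma z)=(\Lambda_Kz,0)$, so $\|\dot z\|_\infty\le2\kappa\|\Lambda_Kz\|_\infty$. Apply this inequality to $z-V\Lambda_Kz$, whose image under $\Lambda_K$ is $S(Q-B^\top KB)\sigma V\Lambda_Kz$. We obtain

$$
\|z\|_\infty\le C\|V\Lambda_Kz\|_\infty\qquad(z\in Z_{N_j}),\tag{13}
$$

with $C$ independent of large $j$ and of the admissible $s$.

*Step 2: condition (L).* Fix $\xi\in E$ and put $T=T_{R(\xi)}$. Let $|s_*-s(\xi)|<\delta/2$ and $|e|=1$. There are sets $\Omega_j$ of positive measure, which are cells when $N_j<\infty$, such that
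$$|\Omega_j|\to0,\qquad\sup_{\Omega_j}|\xi_j-\xi|\to0.$$

Choose an admissible $s_j$, with associated matrices $P_j,K_j$. Let $\tilde s_j$ equal $s_*$ on $\Omega_j$ and $s_j$ elsewhere. Take $0<\tau_j\le\min\{\delta,1/j\}$ so small that
$$|\Pi(s_j+\tau_jv)-\Pi(s_j)-\tau_jP_jv|\le\tau_j/j\qquad\text{for }|v|\le\kappa.$$
For large $j$, apply $O(\kappa,\delta)$ at $\tilde s_j$ with $(p,q)=(0,\tau_je\mathbf 1_{\Omega_j})$. Write the solution as $(\tau_jz_j,\tilde s_j+\tau_jv_j)$, so that $\|(z_j,v_j)\|\le\kappa$.

Off $\Omega_j$, eliminating $v_j$ from (10) gives $|\Lambda_{K_j}z_j|\le C/j$. On $\Omega_j$ we have $|\Lambda_{K_j}z_j|\le C$. By (13), $z_j\to0$ uniformly. Evaluate the second equation in (10) at a suitable point of $\Omega_j$. This gives vectors $d_j$ with

$$
|d_j|\le\kappa,\qquad\frac{T(s_*+\tau_jd_j)-T(s_*)}{\tau_j}\to e .\tag{14}
$$

We conclude as in Aubin's derivative criterion. For $s$ near $s(\xi)$ and $w$ near $T(s)$, let $s_*$ minimize $|T(\cdot)-w|+|\cdot-s|/(2\kappa)$ over $\mathbb R^m$. Then $|s_*-s|\le2\kappa|T(s)-w|$, so (14) is available at $s_*$. If $T(s_*)\ne w$, take $e$ in the direction of $w-T(s_*)$. Then (14) contradicts minimality. Hence $T(s_*)=w$, and (L) follows.

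*Step 3: condition (J).* Section 2 now applies. Put $\delta'=\min\{\delta,r\}/2$. Let $\mathcal S$ be the set of measurable functions $s$ that take finitely many values, all in $\Sigma$, and satisfy $\|s-s(\bar x)\|_\infty\le\delta'$. For $s\in\mathcal S$ put
$$K_s=P(RP+I-P)^{-1},\qquad P=\Pi'(s),\quad R=R(\bar x).$$

Approximate the level sets of $s\in\mathcal S$ by unions of cells. Wherever the resulting function is farther than $\delta$ from $s(\xi_j)$, replace it by an admissible function. This produces admissible $s_j$ with $|\{s_j\ne s\}|\to0$. The coefficients of the corresponding operators $\Lambda_{K_j}$ are bounded and converge in $L^1$ to those of $\Lambda_{K_s}$.

Given $z\in Z$, apply (13) to its piecewise linear interpolants, or to $z$ itself if $N_j=\infty$. In the limit, (13) holds with $N=\infty$, $\xi=\bar x$ and $K=K_s$. Since $V$ is compact from $L^2$ to the continuous functions, it also holds for every $K$ in the weak $L^2$ closure $\mathcal A$ of the bounded set $\{K_s\mid s\in\mathcal S\}$.

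Switching ever faster between two members of $\mathcal S$ shows that $\mathcal A$ is convex. We claim that it contains every measurable selection $K$ of $\mathcal K(\bar x(t))$. Let $\Gamma\in L^2$ be a matrix function and let $\varepsilon>0$. Choose points $s^i\in\Sigma$ such that the pairs $(s^i,\Pi'(s^i))$ are dense in the graph of $\Pi'$. By (4), for a.e. $t$ there is a first index $i=i(t)$ such that $|s^i-s(\bar x(t))|<\delta'$ and, with $P=\Pi'(s^i)$,
$$\Gamma(t)\cdot P(RP+I-P)^{-1}\ge\Gamma(t)\cdot K(t)-\varepsilon .$$
Use the value $s^{i(t)}$ where $i(t)\le k$ and a fixed member of $\mathcal S$ elsewhere. Letting $k\to\infty$ and $\varepsilon\to0$ gives
$$\sup_{s\in\mathcal S}\langle\Gamma,K_s\rangle\ge\langle\Gamma,K\rangle.$$
The separation theorem proves the claim. By (13), every solution of (5) is zero. $\square$

To state the main result, put
$$\varepsilon_N=\frac1N+N\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\!\!\int_{t_i}^{t_{i+1}}|\bar u(t)-\bar u(\tau)|\,dt\,d\tau .$$
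We always have $\varepsilon_N\to0$. If $\bar u$ has bounded variation, then $\varepsilon_N=O(1/N)$.

**Theorem 4.2** (criterion for metric regularity). *Let $\varphi,g$ be of class $C^2$, let $U$ be closed and convex, and let $\bar x$ be an extremal of (1). The following are equivalent:*

*(i) $f+F$ is metrically regular at $\bar x$ for $0$.*

*(ii) Conditions (L) and (J) hold.*

*(iii) There are constants $\kappa,a$ and, for all large finite $N$, $N$-extremals $\bar x_N$ at which $f_N+F_N$ is $(\kappa,a)$-regular, such that the functions $\sigma_N\bar x_N$ are uniformly bounded and converge to $\bar x$ in $L^1$.*

*In that case $\bar x_N=(\bar z_N,\bar u_N)$ can be chosen so that*

$$
\|\bar z_N-\bar z\|_\infty+\|\bar u_N-\bar u\|_1\le C\varepsilon_N .\tag{15}
$$

**Proof.** Each of (i) and (iii) implies (ii), by Lemma 3.1(ii) and Lemma 4.1. For (i), take $N_j=\infty$ and $\xi_j=\bar x$. Theorem 3.3 and Lemma 3.1(i) show that (ii) implies (i).

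Assume (ii). In each cell choose $\tau_i$ such that $\bar x(\tau_i)\in E$ and $\int_{t_i}^{t_{i+1}}|\bar u(t)-\bar u(\tau_i)|\,dt$ does not exceed its mean over $\tau_i$ in the cell. Let $\chi_N$ be the step function with values $\bar x(\tau_i)$. Then $\|\chi_N-\bar x\|_1\le C\varepsilon_N$.

Let $u_N$ be the control component of $\chi_N$, and put
$$z_N=V(S\nabla_zH(\chi_N)),\qquad x_N=(z_N,u_N)\in X_N.$$
Then $\|z_N-\bar z\|_\infty\le C\varepsilon_N$, and hence $\|\sigma_Nx_N-\chi_N\|_\infty\le C\varepsilon_N$. Every point of $E$ satisfies the inclusion in (2). Therefore

$$
\Delta(\sigma_Nx_N)+d\big(0,(f_N+F_N)(x_N)\big)\le C\varepsilon_N.\tag{16}
$$

By Theorem 3.3 and Lemma 3.1, $f_N+F_N$ is $(\kappa,2a)$-regular at $x_N$ for large $N$, with fixed $\kappa$ and $a$. So there is an $N$-extremal $\bar x_N$ with $\|\bar x_N-x_N\|\le C\varepsilon_N$. For large $N$, the mapping is $(\kappa,a)$-regular at $\bar x_N$. This proves (iii) and (15). $\square$

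**Theorem 4.3** (one solution or a continuum). *Let $f+F$ be metrically regular at $\bar x$ for $0$.*

*(i) If $\Phi_\xi$ is strongly regular at $u$ for $0$ for every $\xi=(z,u)\in E$, then $f+F$ is strongly regular at $\bar x$ for $0$.*

*(ii) Otherwise, for every $\varepsilon>0$ there are $\gamma>0$ and $y\in Y$ with $\|y\|\le\varepsilon$ such that $(f+F)^{-1}(y)$ contains continuum many points within distance $\varepsilon$ of $\bar x$, any two of them at least $\gamma$ apart.*

**Proof.** (i) For each $\xi\in E$, the map $T_{R(\xi)}$ is bi-Lipschitz near $s(\xi)$. This persists under small changes of $R$. By compactness, the maps $T_{R(\xi)}$, $\xi\in E$, are injective on balls of a common radius about $s(\xi)$.

Let $G$ be the linearization of $f+F$ at $\bar x$. Take two points of its graph near $(\bar x,0)$ with the same image, parametrized by $(z,s)$ and $(z',s')$. Then
$$T_R(s')-T_R(s)=-B(z'-z).$$
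By injectivity, $s'(t)$ is the point furnished by Theorem 2.2. Hence $\Pi(s')-\Pi(s)=-KB(z'-z)$ for a measurable selection $K$ of $\mathcal K_\rho(\bar x(t))$, with $\rho$ as in Lemma 3.2. It follows that $\Lambda_K(z'-z)=0$, so $z'=z$ and $s'=s$. Thus $G$ is strongly regular, and so is $f+F$.

(ii) Let $\Phi_\xi$ fail to be strongly regular at some $\xi=(z_\xi,u_\xi)\in E$. It is metrically regular by Theorem 4.2. So, for any $\varepsilon'>0$, there are $u^1\ne u^2$ within distance $\varepsilon'$ of $u_\xi$ and a vector $q\in\Phi_\xi(u^1)\cap\Phi_\xi(u^2)$ with $|q|\le\varepsilon'$. Put $\gamma=|u^1-u^2|/2$.

For $0<\theta<\varepsilon'$, choose a set $\Omega$ with $0<|\Omega|\le\theta$ on which $|\bar x-\xi|\le\theta$. Put $y=(0,q\mathbf 1_\Omega)$. For measurable $A\subset\Omega$, let $u_A$ equal $u^1$ on $A$, $u^2$ on $\Omega\setminus A$, and $\bar u$ elsewhere. Set $z_A=V(S\nabla_zH(\bar z,u_A))$ and $x_A=(z_A,u_A)$. Uniformly in $A$,
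$$\|x_A-\bar x\|\le C\varepsilon',\qquad\|z_A-\bar z\|_\infty\le C\theta,\qquad d\big(y,(f+F)(x_A)\big)\le C\theta.$$
Take first $\varepsilon'$ and then $\theta$ small. Metric regularity gives $x_A'\in(f+F)^{-1}(y)$ with $\|x_A'-x_A\|\le\gamma/2$. Sets $A$ of different measures give points $x'_A$ at least $\gamma$ apart. $\square$

**Corollary 4.4** (standard problems). *Metric regularity and strong regularity of $f+F$ at $\bar x$ for $0$ are equivalent in each of the following cases:*

*(i) $U$ is $C^2$-cone reducible, for example a polyhedron, a Euclidean ball or a semidefinite cone.*

*(ii) $\nabla^2_{uu}H(\bar x(t))$ is positive semidefinite for a.e. $t$.*

*(iii) $\bar u$ is a local minimizer of (1) in $L^\infty$, and $U$ is semialgebraic or, more generally, definable in an o-minimal structure.*

**Proof.** By Theorems 4.2 and 4.3, it suffices to show that a metrically regular $\Phi_\xi$, with $\xi=(z,u)\in E$, is strongly regular.

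In case (i), this is the theorem of Ma and Sun [14]: the two properties coincide for the sum of a $C^1$ map and the normal cone mapping of a $C^2$-cone reducible convex set.

In case (ii), the linearization of $\Phi_\xi$ is monotone. Metrically regular monotone mappings are strongly regular [10, Section 3G].

In case (iii), apply the Pontryagin principle [18] with the control sets $\{v\in U\mid|v-\bar u(t)|\le\varepsilon\}$. For small $\varepsilon$ and a.e. $t$, the point $\bar u(t)$ minimizes $H(\bar z(t),\cdot)$ on this set. Passing to the limit along values $\bar x(t)\to\xi$, we see that $u$ is a local minimizer of $H(z,\cdot)$ on $U$.

Let $h$ be the sum of the indicator of $U$ and the second-order Taylor polynomial of $H(z,\cdot)$ at $u$. It is lower semicontinuous, definable, prox-regular and subdifferentially continuous. Its second subderivative at $u$ for $0$ is nonnegative. Ouyang and Milzarek [15, implication (8)] prove that, for such a function, metric regularity of $\partial h$ implies strong regularity. Finally, $\partial h$ is the linearization of $\Phi_\xi$. $\square$

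Condition (J) can be tested on a one-parameter family of linear problems. In the next statement, $\preceq$ is the order of symmetric matrices.

**Proposition 4.5** (a test for the Jacobi condition). *Assume (L). Let $K_\pm$ be bounded measurable symmetric matrix functions such that, for a.e. $t$,*
$$K_-(t)\preceq K\preceq K_+(t)\quad\text{for all }K\in\mathcal K(\bar x(t)).$$
*If (5) has only the zero solution for $K=(1-\theta)K_-+\theta K_+$ and every constant $\theta\in[0,1]$, then (J) holds. The converse is true if $K_\pm(t)\in\mathcal K(\bar x(t))$ a.e.*

**Proof.** The converse follows from convexity. For the direct statement, the operator $M=(S\Lambda_{K_-})^{-1}$ is compact and self-adjoint on $L^2$. Given a selection $K$, put
$$W=B^\top(K-K_-)B,\qquad W_+=B^\top(K_+-K_-)B.$$
Since $S\Lambda_K=S\Lambda_{K_-}-W$, problem (5) has a nonzero solution exactly when $1$ is an eigenvalue of $W^{1/2}MW^{1/2}$.

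By hypothesis, $W_+^{1/2}MW_+^{1/2}$ has no eigenvalue in $[1,\infty)$. It is thus bounded above by $\mu I$ for some $\mu\in[0,1)$. As $0\preceq W\preceq W_+$, we have $W^{1/2}=\Theta W_+^{1/2}$ for a contraction $\Theta$. Hence $W^{1/2}MW^{1/2}\preceq\mu I$. $\square$

We now show that (L) and (J) do not imply strong regularity. The pointwise ingredient is of a known type: two-to-one Lipschitz gradients appear in [13], and a semialgebraic variational inequality with two solution branches appears in [14, Section 5].

**Example 4.6.** For $v=\varrho(\cos\theta,\sin\theta)\in\mathbb R^2$, let
$$h(v)=\varrho^2\cos3\theta=\frac{v_1^3-3v_1v_2^2}{|v|},\qquad h(0)=0 .$$
For $v\neq0$, the Hessian in the polar frame is
$$\begin{pmatrix}2\cos3\theta&-3\sin3\theta\\-3\sin3\theta&-7\cos3\theta\end{pmatrix}.$$
With $c=\cos3\theta$, its characteristic polynomial is $\mu^2+5c\mu-9-5c^2$. This is nonpositive at $\pm2$ and nonnegative at $\pm7$, so both eigenvalues have absolute value in $[2,7]$. In particular, $k(v)=h(v)+4|v|^2$ is convex, with Lipschitz gradient.

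Take $u=(v,w)\in\mathbb R^3$ and the convex semialgebraic set $U=\{w\ge k(v)\}$. Consider
$$\text{minimize }\int_0^1\Big(w-4|v|^2+\frac\alpha2\zeta^2\Big)dt,\qquad\dot\zeta=v_1,\quad\zeta(0)=0,\quad u\in U .$$
Then $\bar x=0$ is an extremal. We claim that *$f+F$ is metrically regular there if and only if $|\alpha|<\pi^2/2$, and is never strongly regular there.*

Near the origin, the inclusion $(y,y_3)\in\Phi_0(v,w)$ means

$$
w=k(v),\qquad y=\nabla h(v)-y_3\nabla k(v).\tag{17}
$$

The map $\nabla h$ is positively homogeneous and satisfies $|\nabla h(v)|\ge2|v|$. Off the origin it is a local diffeomorphism whose inverse derivative has norm at most $1/2$. The image of $\mathbb R^2\setminus\{0\}$ is open and closed in $\mathbb R^2\setminus\{0\}$, so $\nabla h$ is onto. Thus (14) holds for $\nabla h$ at every point, and $\nabla h$ is metrically regular.

The term $y_3\nabla k(v)$ has Lipschitz modulus zero at $(v,y_3)=0$, so (L) holds. Since $\nabla h(-v)=\nabla h(v)$, the mapping $\Phi_0$ is not strongly regular. By Theorem 4.3, neither is $f+F$.

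Points near $s(0)=(0,0,-1)$ have the bi-Lipschitz parametrization
$$s=(v,k(v))+(1-y_3)(\nabla k(v),-1).$$
The projection is differentiable at such a point exactly when $\nabla k$ is differentiable at $v$, that is, when $v\ne0$. There $P(RP+I-P)^{-1}$ is the derivative of the local solution $(y,y_3)\mapsto(v,w)$ of (17). Taking limits gives
$$\mathcal K(0)=\operatorname{conv}\{\operatorname{diag}(\nabla^2h(v)^{-1},0)\mid|v|=1\}.$$
The upper left entries of these matrices fill $[-1/2,1/2]$, with the endpoints attained at $v=(\pm1,0)$. Problem (5) therefore becomes
$$\dot\zeta=-d(t)\psi,\qquad\dot\psi=-\alpha\zeta,\qquad\zeta(0)=\psi(1)=0,\qquad|d(t)|\le1/2 .$$
Wirtinger's inequality gives $\|\zeta\|_2\le\|\psi\|_2/\pi$ and $\|\psi\|_2\le2|\alpha|\,\|\zeta\|_2/\pi$. Hence (J) holds if $|\alpha|<\pi^2/2$. For $|\alpha|\ge\pi^2/2$, a nonzero solution is
$$d=-\frac{\pi^2}{4\alpha},\qquad\psi=\cos\frac{\pi t}2,\qquad\zeta=\frac\pi{2\alpha}\sin\frac{\pi t}2 .$$
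The claim follows from Theorem 4.2.

## 5 Discretized Newton's method under metric regularity

In this section the second derivatives of $\varphi$ and $g$ are locally Lipschitz. By [1, Theorem 4.2], metric regularity of $f+F$ is then equivalent to the Aubin property of the set of convergent Newton sequences, as a function of the right-hand side and the starting point. Conditions (L) and (J) thus characterize that property too.

For the discretized method, let $N_0,N_1,\dots$ be positive integers, each dividing the next. A constant sequence is allowed. Since $X_{N_k}\subset X_{N_{k+1}}$, we may consider the iteration

$$
f_{N_{k+1}}(x_k)+Df_{N_{k+1}}(x_k)(x_{k+1}-x_k)+F_{N_{k+1}}(x_{k+1})\ni0,\qquad x_{k+1}\in X_{N_{k+1}}.\tag{18}
$$

This inclusion can have many solutions. We take as $x_{k+1}$ any solution nearest to $x_k$. Put
$$r_k=d\big(0,(f_{N_k}+F_{N_k})(x_k)\big),\qquad h_k=\frac1{N_k}-\frac1{N_{k+1}} .$$

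**Theorem 5.1** (existence and mesh independence). *Let $\varphi,g$ have locally Lipschitz second derivatives, and let $f+F$ be metrically regular at $\bar x$ for $0$. There are positive constants $\rho_0,C_1,\bar N$, independent of the meshes, with the following property. If*
$$N_0\ge\bar N,\qquad x_0\in X_{N_0},\qquad\Delta(\sigma_{N_0}x_0)\le\rho_0,\qquad r_0\le\rho_0,$$
*then (18) is solvable at every step, and every resulting sequence satisfies*

$$
\|x_{k+1}-x_k\|\le C_1(r_k+h_k),\qquad r_{k+1}\le C_1(r_k+h_k)^2 .\tag{19}
$$

*The sequence converges in $X$ to a point $x_*$. Moreover:*

*(i) If $N_k=N$ for all $k$, then $x_*$ is an $N$-extremal and $\|x_k-x_*\|\le2^{1-2^k}$.*

*(ii) If $N_k\to\infty$, then $x_*$ is an extremal of (1) and $\|x_k-x_*\|\le2C_1(r_k+1/N_k)$.*

**Proof.** By Theorem 4.2, conditions (L) and (J) hold. Take $\rho,N_*$ from Lemma 3.2 and let $\bar N\ge N_*$. Write $e_k=r_k+h_k$ and $\Delta_k=\Delta(\sigma_{N_k}x_k)$. Suppose that

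$$
\Delta_k\le\rho/2,\qquad e_k\le\theta,\tag{20}
$$

where $\theta\le1$ will be fixed below. The first component of the residual shows that $\|\dot z_k\|_\infty\le C$. Hence
$$\|\sigma_{N_{k+1}}x_k-\sigma_{N_k}x_k\|_\infty\le h_k\|\dot z_k\|_\infty\le Ch_k .$$
Thus the residual of $x_k$ on the next mesh is at most $Ce_k$. For small $\theta$ we also have $\Delta(\sigma_{N_{k+1}}x_k)\le\rho$.

By Theorem 3.3 and Lemma 3.1, the linearized mapping in (18) is regular at $x_k$ with fixed constants. For small $\theta$, it therefore has a zero within distance $Ce_k$ of $x_k$. A nearest zero exists because $X_{N_{k+1}}$ is finite-dimensional. By (8), the derivatives $Df_N$ have a Lipschitz constant independent of $N$ on the region concerned. Taylor's formula now gives (19). Enlarging $C_1$, we also obtain $\Delta_{k+1}\le\Delta_k+C_1e_k$.

Decrease $\theta$ so that $C_1\theta\le1/2$. Then choose $\rho_0$ and $\bar N$ such that
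$$\rho_0\le\theta/2,\qquad1/\bar N\le\theta/2,\qquad\rho_0+2C_1(\rho_0+1/\bar N)\le\rho/2 .$$
As long as (20) holds, we have $r_{k+1}\le e_k/2$. Therefore $e_{k+1}\le\theta$ and $\sum_{j\le k}e_j\le2(r_0+1/N_0)$. It follows that $\Delta_{k+1}\le\rho/2$. By induction, (20) holds for all $k$.

The same summation, started at index $k$, shows that $x_k$ converges, that $r_k\to0$, and that
$$\|x_k-x_*\|\le C_1\sum_{j\ge k}e_j\le2C_1\Big(r_k+\sum_{j\ge k}h_j\Big).$$

In case (i), all $h_k$ vanish and $C_1r_k\le(C_1r_0)^{2^k}\le2^{-2^k}$. In case (ii), $\sum_{j\ge k}h_j=1/N_k$, and (8) gives $d(0,(f+F)(x_k))\le r_k+C/N_k\to0$. In both cases, closedness of the graphs identifies $x_*$ as a solution. $\square$

By (16), admissible starting points exist on all sufficiently fine meshes, even when $\bar u$ is merely measurable. The limit in (ii) need not be $\bar x$, since neither local uniqueness nor uniform closeness of the initial control to $\bar u$ is assumed.

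One case of the comparison between the two regularity properties remains undecided: a local minimizer with a convex control set to which none of the cases of Corollary 4.4 applies. Theorems 4.2 and 4.3 reduce it to a question in $\mathbb R^m$. Drusvyatskiy, Mordukhovich and Nghia [12, Conjecture 4.7] conjectured that, at a local minimizer of a prox-regular and subdifferentially continuous function, metric regularity of the subdifferential implies strong regularity. If this is true, then Corollary 4.4(iii) holds for every closed convex $U$.

## References

[1] F. J. Aragón Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy, V. M. Veliov, Metric regularity of Newton's iteration, SIAM J. Control Optim. **49** (2011) 339–362.

[2] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, Geom. Funct. Anal. **9** (1999) 1092–1127.

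[3] R. Cibulka, A. L. Dontchev, M. I. Krastanov, V. M. Veliov, Metrically regular differential generalized equations, SIAM J. Control Optim. **56** (2018) 316–342.

[4] R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, J. Math. Anal. Appl. **457** (2018) 1247–1282; arXiv:1701.02078.

[5] F. H. Clarke, On the inverse function theorem, Pacific J. Math. **64** (1976) 97–102.

[6] A. L. Dontchev, W. W. Hager, Lipschitzian stability in nonlinear control and optimization, SIAM J. Control Optim. **31** (1993) 569–603.

[7] A. L. Dontchev, W. W. Hager, V. M. Veliov, Uniform convergence and mesh independence of Newton's method for discretized variational problems, SIAM J. Control Optim. **39** (2000) 961–980.

[8] A. L. Dontchev, K. Malanowski, A characterization of Lipschitzian stability in optimal control, in *Calculus of Variations and Optimal Control*, Chapman & Hall/CRC, 2000, 62–76.

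[9] A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. **6** (1996) 1087–1105.

[10] A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, Dordrecht, 2009.

[11] A. L. Dontchev, V. M. Veliov, Metric regularity under approximations, Control Cybernet. **38** (2009) 1283–1303.

[12] D. Drusvyatskiy, B. S. Mordukhovich, T. T. A. Nghia, Second-order growth, tilt stability, and metric regularity of the subdifferential, J. Convex Anal. **21** (2014) 1165–1192.

[13] D. Klatte, B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

[14] J. Ma, D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, version of August 2026.

[15] W. Ouyang, A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164 (2026).

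[16] S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res. **5** (1980) 43–62.

[17] S. M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. **17** (1992) 691–714.

[18] R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
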